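\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Pa}{\mathbb{P}_{\mathrm{aux}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Efficient Causal Inference with Exposures Missing by Design:\\ The Exact Cohort Size Threshold under Low Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariates and outcomes are often on file for a cohort of $N$ subjects, while the exposure can be measured for only $n$ of them. We determine when such a study can estimate the average effect of a binary exposure at the root-$n$ rate, optimizing over all sequential designs and all estimators. We assume bounded outcomes, overlap, and a density for the $d$ covariates that is bounded above and below but otherwise arbitrary. The propensity score and outcome regressions have H\"older smoothness $\alpha$ and $\beta$ with $s=\alpha+\beta<d/2$, and the regression of exposure on covariates and outcomes has some positive smoothness. In this model, sampling subjects independently with probabilities $O(n/N)$ cannot give the root-$n$ rate, however large the cohort. We prove that some design gives it if and only if $N\gtrsim n^{d/(2s)}$, and that the design-optimized nonparametric efficiency bound is uniformly attainable if and only if $N/n^{d/(2s)}\to\infty$. Neither threshold has a logarithmic gap. The optimal design measures exposures in sets of subjects matched on covariates. The positive results extend to costly instrumental variables.
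\end{abstract}

\section{Introduction}

Exposures are frequently missing on purpose. Blood is stored for a whole cohort but assayed for a few members, and health records cover millions of patients while only some thousands of charts can be read. Such two-phase studies go back to \citet{neyman}. Examples include the case-cohort design of \citet{prentice} and the Wilms tumour designs of \citet{breslow}. Since the investigator chooses whom to measure using recorded information, the exposure is missing at random given covariates and outcomes.

For this missingness structure, \citet{kennedy} derived the efficient influence function of the average treatment effect, in line with the general theory of \citet{rrz}. His estimator is efficient under $n^{-1/4}$-type conditions on the nuisance estimators, which in H\"older classes call for smoothness of about half the dimension. The design literature chooses sampling probabilities to minimize asymptotic variances of this kind, and typically arrives at a form of Neyman allocation \citep{tao,chen,wang,zrnic}. That calculation presumes that the bias is negligible. But if the propensity score and outcome regression have smoothness $\alpha$ and $\beta$ in $d$ dimensions, and $s=\alpha+\beta<d/2$, then no estimator is $\sqrt n$-consistent even with $n$ complete observations \citep{robins09}. Higher-order estimators are efficient above this boundary \citep{robins08,liu}, and nothing can cross it with a random sample. Lipschitz nuisance functions are on the wrong side as soon as $d\ge5$.

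We show that the choice of design removes this barrier, and we find exactly how large a cohort is needed. In the H\"older model of Section~\ref{setup}, with $s<d/2$ and no smoothness of the covariate density,
\begin{align*}
\text{the $\sqrt n$ rate is attainable}\ &\iff\ N\gtrsim n^{d/(2s)},\\
\text{the optimal Neyman variance is uniformly attainable}\ &\iff\ N/n^{d/(2s)}\to\infty.
\end{align*}
So accuracy $\varepsilon$ requires only order $\varepsilon^{-2}$ exposure measurements, in any fixed dimension and at any positive smoothness. The curse of dimensionality in the rate is paid entirely in cheap records. For example, with Lipschitz nuisances and $d=8$, a cohort of order $n^2$ is necessary and sufficient for error $n^{-1/2}$. Independent sampling with probabilities $O(n/N)$ has error at least of order $n^{-1/3}$ there, for every $N$. Our design applies Neyman allocation inside sets matched on covariates. It gives a minimax reason for matching, whose value for marginal effects has been questioned on grounds of variance \citep{rose}.

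Several ingredients come from earlier work. Within matched sets we use the double cross-fitting of \citet{newey}; see also \citet{mcclean}. Our nuisance estimators replace matrix inversion by an iteration, a relative of the series expansions in \citet{robins08} and \citet{liu}. The lower bounds start from the sign mixtures of \citet{robins09} and from moment duality as in \citet{lepski}. \citet{aronow} use moment matching to show that a rough covariate density slows variance estimation, and \citet{hou} find a slowdown for conditional effects. Those results concern fully observed samples. The threshold here cannot be deduced from any lower bound for the fully observed cohort: just below it, the cohort contains enough information for error $o(n^{-1/2})$, yet no $n$ measurements give error $O(n^{-1/2})$ (Corollary~\ref{gap}). The proof instead bounds what any single measurement can reveal, however it is selected.

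\section{Exposures Missing by Design}

We first describe the model and the class of designs, then state the main theorem and prove its lower bounds, and then construct an optimal procedure.

\subsection{Setup}\label{setup}

The cohort $(X_i,\bY_i,Z_i)$, $i\le N$, is an iid sample from $\Pb$. Here $X\in[0,1]^d$ are covariates, $Z\in\{0,1\}$ is the exposure, and $\bY\in[-1,1]^p$ are outcomes, whose first coordinate $Y$ is of interest. Define
\[
\gamma(x)=\Pb(Z=1\mid X=x),\quad m_z(x)=\E(Y\mid X=x,Z=z),\quad \lambda(x,\mathbf y)=\Pb(Z=1\mid X=x,\bY=\mathbf y).
\]
The target is $\psi=\E\{m_1(X)-m_0(X)\}$, which is the average treatment effect under consistency and no unmeasured confounding.

Let $\|\cdot\|_{(t)}$ be the H\"older norm: the maximum of the supremum norms of derivatives of order at most $\lceil t\rceil-1$, and of the $(t-\lceil t\rceil+1)$-H\"older constants of the top derivatives. Fix $\kappa>1$, $\epsilon\in(0,1/2)$, $C_0\ge1$, $\alpha,\beta>0$ and $0<s_0\le\min(\alpha,\beta,1)$. The model $\cP$ consists of all laws satisfying
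\begin{align}
\text{(Density.)}\ \ & X \text{ has a density } f \text{ with } 1/\kappa\le f\le\kappa \tag{A1}\label{A1}\\
\text{(Overlap.)}\ \ & \epsilon\le\gamma\le1-\epsilon \tag{A2}\label{A2}\\
\text{(Smoothness.)}\ \ & \|\gamma\|_{(\alpha)},\ \|m_0\|_{(\beta)},\ \|m_1\|_{(\beta)}\le C_0 \tag{A3}\label{A3}\\
\text{(Continuity.)}\ \ & \|\lambda\|_{(s_0)}\le C_0 \text{ for some version of }\lambda. \tag{A4}\label{A4}
\end{align}
The exponent $s_0$ may be arbitrarily small. Throughout we assume
\[
s=\alpha+\beta<d/2 .
\]

A \emph{procedure with budget $n$} sees all $N$ pairs $(X_i,\bY_i)$ and may use independent randomization. It measures $Z_i$ for at most $n$ subjects, one at a time, each choice depending on everything seen so far. It then reports an estimate $\widehat\psi$. All infima below are over such procedures.

We write $\Pb h$ for the integral of a possibly estimated function $h$, and $\|h\|^2=\Pb h^2$. Constants in $\lesssim$ depend only on the model unless stated otherwise. The uncentered full-data influence function is
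\[
\phi(X,Y,Z)=m_1-m_0+\frac{Z(Y-m_1)}{\gamma}-\frac{(1-Z)(Y-m_0)}{1-\gamma}.
\]
It is affine in its last argument. Writing $g(X,\bY)=\phi\{X,Y,\lambda(X,\bY)\}$, we have $\Pb g=\psi$ and, for any real $W$,
\begin{equation}\label{affine}
\phi(X,Y,W)=g+(W-\lambda)D,\qquad D=\frac{Y-m_1}{\gamma}+\frac{Y-m_0}{1-\gamma}.
\end{equation}
Finally let $\sigma=|D|\sqrt{\lambda(1-\lambda)}$, which is at most $\bar\sigma=2/\epsilon$.

\subsection{Efficiency Theory \& Cohort Size}

If subjects are measured independently with probabilities $\pi(X,\bY)$, the variance bound of \citet{kennedy} is $\{\var(g)+\Pb(\sigma^2/\pi)\}/N$. Subject to $N\Pb\pi=n$, and as $n/N\to0$, it is minimized by Neyman allocation $\pi\propto\sigma$ \citep{wang}. The minimum times $n$ tends to
\[
V(\Pb)=(\Pb\sigma)^2 .
\]
We first check that dependent or sequential sampling cannot improve this constant in the nonparametric model. \citet{armstrong} proves results of the same kind for adaptive experiments.

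We use the van Trees inequality \citep{gill} in two forms. Give $\theta\in[-A,A]$ the squared-cosine prior, whose Fisher information is at most $10/A^2$. If the data have information at most $I$, the Bayes squared error for a smooth function $h(\theta)$ is at least $\{\E h'(\theta)\}^2/(I+10/A^2)$. For two parameters with independent priors of this type, the inequality in direction $(1,e)$, $e\ge0$, bounds the Bayes squared error for $\theta_1+\theta_2$ below by
\begin{equation}\label{vt}
\frac{(1+e)^2}{(\sqrt{I_1}+e\sqrt{I_2})^2+10/A_1^2+10e^2/A_2^2}.
\end{equation}

\begin{proposition}\label{bench}
Let $\Pb$ satisfy \eqref{A2} and let $V'<V(\Pb)$. There are a submodel $\Pb_t$ of the nonparametric model, with $\Pb_0=\Pb$, and a constant $A$ such that, for any cohort sizes,
\[
\liminf_{n\to\infty}\ \inf\sup_{|t|\le A/\sqrt n} n\,\E_t\{\widehat\psi-\psi(\Pb_t)\}^2\ge V'.
\]
\end{proposition}
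\begin{proof}
Keep the law of $(X,\bY)$ fixed and let $\lambda_t=\lambda+t\sgn(D)\sqrt{\lambda(1-\lambda)}\,\one(\delta<\lambda<1-\delta)$. The records carry no information about $t$. The score is a martingale with at most $n$ increments, each of conditional variance at most $1+O(|t|)$. The derivative of $\psi(\Pb_t)$ is continuous and equals $\Pb\{\sigma\one(\delta<\lambda<1-\delta)\}$ at zero. Apply the van Trees inequality with $\delta$ small and $A$ large.
\end{proof}

Define the minimax risk and the minimax excess over the efficiency bound by
\[
\cR(n,N)=\inf\sup_{\Pb\in\cP}\E(\widehat\psi-\psi)^2,\qquad
\cE(n,N)=\inf\sup_{\Pb\in\cP}\big\{n\E(\widehat\psi-\psi)^2-V(\Pb)\big\}.
\]
The following is our main result.

\begin{theorem}\label{main}
In the model \eqref{A1}--\eqref{A4} with $s<d/2$, along any sequence with $N\ge n\to\infty$:
\begin{enumerate}
\item[(a)] $\cR(n,N)=O(1/n)$ if and only if $\liminf N/n^{d/(2s)}>0$.
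\item[(b)] $\cE(n,N)\to0$ if and only if $N/n^{d/(2s)}\to\infty$. Otherwise $\limsup\cE(n,N)>0$.
\item[(c)] For every $s'>s$, with a lower constant depending on $s'$,
\[
n^{-1}+N^{-2s'/d}\ \lesssim\ \cR(n,N)\ \lesssim\ n^{-1}+N^{-2s/d}.
\]
\end{enumerate}
\end{theorem}

The difficulty in the lower bounds is that a design can search the cohort for rare, unusually tight clusters and spend its whole budget there. We construct a perturbation that is hard to detect in a cluster of any size.

Let $Y=\pm1$ be uniform and independent of $X$, set the other outcomes to zero, and let $\lambda=\{1+u(x)+yv(x)\}/2$. Then
\[
\gamma=\frac{1+u}2,\qquad m_1=\frac{v}{1+u},\qquad m_0=\frac{-v}{1-u},\qquad \psi=\int vF(u)f,\quad F(u)=\frac2{1-u^2}.
\]
Put $u_0=1/2-\epsilon$, so that $F'(u_0)>0$. As $(u,v)\to(u_0,0)$ uniformly, $V(\Pb)\to V_0=4/(1-u_0^2)$, whatever $f$ is.

Partition $[0,1]^d$ into $k=h^{-d}$ cubic cells of side $h$. Fix a nonzero smooth function $B$, compactly supported in $(0,1)^d$, with $|B|\le1$ and $\int B=0$. Let $B_c$ be its copy on cell $c$, with the same height. Given $G_c\in[1,\kappa]$ and signs $U_c,U_c'$, set on cell $c$
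\begin{equation}\label{family}
f=G_c/\bar G,\qquad u=u_0+aU_cB_c/G_c,\qquad v=t+bU_c'B_c/G_c .
\end{equation}
Here $\bar G=k^{-1}\sum_cG_c$, $a=c_0h^\alpha$, $0<b\le c_0h^\beta$ and $|t|\le c_0h^\beta$.

These laws belong to $\cP$ if the constant $c_0$ is small enough. Indeed $u-u_0$ and $v-t$ are sums of disjoint smooth bumps of width $h$ and heights $O(a)$ and $O(b)$. Each $m_z$ is a constant of size $O(|t|)$ plus such a sum with height $O(b+|t|a)$.

Let $q$ be a finitely supported distribution on $[1,\kappa]$, and let $|w|\le1$ satisfy $\E_q\{w(G)/G\}>0$. For $|\omega|\le1/2$, draw the triples $(G_c,U_c,U'_c)$ independently with mass function
\[
q(G)\{1+\omega\,w(G)UU'\}/4 .
\]
We also reveal to the investigator a variable $T$ which, given the triples, is independent of the cohort and gamma distributed with shape $N$ and rate $\bar G$. Integrating out the triples turns any procedure into an experiment with parameter $(t,\omega)$. Let $N_c$ be the number of cohort members in cell $c$, and let $\E_c$ be expectation under the distribution proportional to $q(G)G^{N_c}e^{-TG/k}$.

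\begin{lemma}\label{info}
Fix $(q,w)$, let $h\to0$, and put $\Delta=abF'(u_0)(\int B^2)\,\E_q(w/G)/\E_q(G)$. Then
\[
\psi=F(u_0)t+\Delta\omega+o(|t|+\Delta)
\]
in $L_2$ of the prior, uniformly in $(t,\omega)$. For every procedure with budget $n$, the information for $t$ is at most $\{1+o(1)\}nF(u_0)^2/V_0$. The information for $\omega$ is $I_\omega=\E\sum_cS_c^2$, where $|S_c|\le2$ and $S_c=0$ unless at least two subjects are measured in cell $c$. If at most $j$ are measured there, $j\ge2$, then with $e_h=3(a+b)$,
\begin{equation}\label{score}
|S_c|\le18\,ab\,j^2\Big(\frac{1+e_h}{1-e_h}\Big)^{j}\max_{2\le r\le j}\big|\E_c(wG^{-r})\big| .
\end{equation}
\end{lemma}
\begin{proof}
Cell $c$ contributes $(k\bar G)^{-1}\int(tG_c+bU'_cB)F(u_0+aU_cB/G_c)$ to $\psi$. Since $\int B=0$, Taylor expansion gives
\[
\psi=F(u_0)t+\frac{abF'(u_0)\int B^2}{\bar G}\cdot\frac1k\sum_c\frac{U_cU_c'}{G_c}+O(|t|a+a^2b).
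\]
The two averages are within $O(k^{-1/2})$ in $L_2$ of $\E_q(G)$ and $\omega\E_q(w/G)$, which proves the expansion.

If the triples were revealed too, each measurement would carry information $1/\{1-(u+Yv)^2\}$ for $t$. This tends uniformly to $1/(1-u_0^2)=F(u_0)^2/V_0$, and hiding the triples cannot increase information.

Given the triples, the joint density of the covariates and $T$ is
\[
\bar G^{-N}\prod_cG_c^{N_c}\cdot\frac{\bar G^NT^{N-1}e^{-T\bar G}}{(N-1)!}=\frac{T^{N-1}}{(N-1)!}\prod_cG_c^{N_c}e^{-TG_c/k}.
\]
So the triples remain independent given the records and $T$, whose joint law is free of $(t,\omega)$. The selection rule is also free of $(t,\omega)$. Up to a factor not involving $\omega$, the likelihood is therefore $\prod_c\E_c\{(1+\omega wUU')\Lambda_c\}$. In this expression $U,U'$ are independent uniform signs and, with $Z_i^*=2Z_i-1$,
\[
\Lambda_c=\prod_{i\text{ measured in }c}\Big\{1+\frac{(aU+bU'Y_i)\xi_i}{G}\Big\},\qquad
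\xi_i=\frac{Z_i^*B_c(X_i)}{1+Z_i^*(u_0+Y_it)} .
\]
For small $h$ we have $|\xi_i|\le3$. The score for $\omega$ is the sum of
\[
S_c=\frac{\E_c(wUU'\Lambda_c)}{\E_c\{(1+\omega wUU')\Lambda_c\}},
\]
and $|S_c|\le2$. Each measurement changes only one $S_c$, and changes it by the score of the predictive probability of the answer. Thus the $S_c$ are martingales that start at zero and never move together. They are orthogonal, which gives the formula for $I_\omega$.

The denominator of $S_c$ is at least $(1-e_h)^j/2$. In the numerator, expand $\Lambda_c$ in powers of $1/G$ and average over the signs. Only terms containing both $a$ and $b$ survive. Hence the coefficient of $\E_c(wG^{-r})$ vanishes for $r\le1$, and for $r\ge2$ its absolute value is at most
\[
\binom jr3^r\,r(r-1)\,ab\,(a+b)^{r-2}\le9ab\,j^2\binom{j-2}{r-2}e_h^{r-2}.
\]
Summing over $r$ gives \eqref{score}.
\end{proof}

The target responds to a moment of $1/G$. In contrast, taking $j=N_c$ in \eqref{score}, the factor $G^{N_c}$ in $\E_c$ cancels every negative power of $G$. The data therefore respond only to nonnegative powers, and Lemma~\ref{dual} in the Appendix makes all of these moments small at once.

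\begin{proof}[Proof of Theorem~\ref{main}, lower bounds]
At the law with $f=1$, $u=u_0$, $v=0$, the submodel of Proposition~\ref{bench} makes $v$ a small constant and so lies in $\cP$. Hence $\cR\gtrsim1/n$ and $\liminf\cE\ge0$.

Let $\nu$ be a finitely supported signed measure on $[1,\kappa^{1/3}]$ with total variation one and $\chi=\int G^{-1}d\nu>0$. Let $q$ be the equal mixture of $|\nu|$ and a point mass at $\kappa$. Let $w$ be the sign of $\nu$, with $w(\kappa)=0$. Then $\Delta\asymp ab\chi$, with constants free of $\nu$. Take $k\ge N$ and put $\zeta=T/k$. As $\bar G\ge1$, the event $T>2N$ has probability at most $(2/e)^N$. At most $n$ of the $S_c$ are nonzero, so this event contributes $o(1)$ to $I_\omega$. Off this event $\zeta\le2N/k\le2$, and the atom at $\kappa$ gives, for $r\le j=N_c$,
\begin{equation}\label{post}
|\E_c(wG^{-r})|\le e^{2\kappa}\kappa^{-j}\Big|\int G^{j-r}e^{-\zeta G}d\nu\Big| .
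\end{equation}

\emph{Parts (a) and (b).} Take $1/h=\lceil N^{1/d}\rceil$. For any $\eta'>0$, Lemma~\ref{dual} supplies $\nu$ with $|\int G^id\nu|\le\eta'\chi\kappa^{2i/3}$ for all integers $i\ge0$. Expanding the exponential bounds \eqref{post} by $e^{4\kappa}\eta'\chi\kappa^{-j/3}$. Since $e_h\to0$, this geometric decay dominates the growth in \eqref{score}. Thus $|S_c|\lesssim\eta'\Delta$ for every cell, whatever its size and whatever was measured in it. We conclude that for every $\eta>0$ there is a choice of $\nu$ for which
\[
I_\omega\le\eta^2n\Delta^2+o(1)
\]
under every procedure. By varying $b$, we can give $\Delta$ any value in $(0,c_\eta N^{-s/d}]$, where $c_\eta>0$ does not depend on $(n,N)$.

Suppose $N/n^{d/(2s)}$ is bounded along a subsequence. Then we can set $\sqrt n\Delta=2A_2$ for a fixed $A_2>0$. Let $\theta_1=\sqrt nF(u_0)t\in[-A_1,A_1]$ and $\theta_2=\sqrt n\Delta\omega\in[-A_2,A_2]$. Any fixed $A_1$ is allowed, because $n^{-1/2}=O(h^s)=o(h^\beta)$. By Lemma~\ref{info}, $\sqrt n\psi=\theta_1+\theta_2+o(1)$ in $L_2$. Apply \eqref{vt} and then let $A_1\to\infty$. Since $V(\Pb)\to V_0$ uniformly over the laws \eqref{family}, the limits inferior of both $n\cR$ and $V_0+\cE$ along the subsequence are at least
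\begin{equation}\label{final}
\sup_{e\ge0}\ \frac{(1+e)^2}{(V_0^{-1/2}+e\eta)^2+10e^2/A_2^2}.
\end{equation}
If $\eta<V_0^{-1/2}$, the ratio equals $V_0$ at $e=0$ and has positive derivative there. This proves necessity in (b). If $N/n^{d/(2s)}\to0$ along the subsequence, every pair $(\eta,A_2)$ is allowed. Then \eqref{final} is at least $1/(\eta^2+10/A_2^2)$, which is arbitrarily large. This proves necessity in (a).

\emph{Part (c).} Fix an integer $M\ge2$. Let $\nu$ be a normalized divided difference at $M+2$ points. It annihilates polynomials of degree at most $M$ but not $1/G$, so we can choose its sign to make $\chi>0$. Take $t=0$, $b=c_0h^\beta$ and $k\asymp N^{M/(M-1)}$, and let constants depend on $M$. If $T\le2N$ and $j=N_c\le M$, then \eqref{score} and \eqref{post} give $|S_c|\lesssim(N/k)^{M-j}$. Also $\Pr(N_c\ge j)\le(\kappa N/k)^j$ and $|S_c|\le2$. Hence $I_\omega\lesssim k(N/k)^M+o(1)\lesssim1$. The van Trees inequality gives $\cR\gtrsim\Delta^2\asymp k^{-2s/d}$, and we take $M$ large.
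\end{proof}

Conventional designs cannot reach these thresholds. Call a procedure \emph{diffuse} if it measures only flagged subjects, where the flags are iid, independent of the cohort, and have probability at most $Cn/N$ for a fixed $C$. It may choose adaptively among the flagged subjects. By thinning, this covers independent sampling in any fixed number of waves with probabilities $O(n/N)$, including Neyman allocation capped at that order. The bound of \citet{robins09} persists for these procedures.

\begin{proposition}\label{diffuse}
For $s<d/2$ and any $N\ge n$, every diffuse procedure has $\sup_{\cP}\E(\widehat\psi-\psi)^2\gtrsim n^{-4s/(2s+d)}$ for large $n$, with a constant depending on $C$.
\end{proposition}
\begin{proof}
In Lemma~\ref{info} take $G=w=1$, $t=0$, $b=c_0h^\beta$ and $k\asymp n^{2d/(2s+d)}$, so that $n/k\to0$. Use \eqref{score} with $j$ the number of flagged subjects in the cell. This number equals $i$ with probability at most $(Cn/k)^i/i!$. Thus
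\[
I_\omega\lesssim k\Delta^2\sum_{i\ge2}i^44^i(Cn/k)^i/i!\lesssim n^2k^{-1-2s/d}\lesssim1,
\]
and the van Trees inequality gives risk at least of order $\Delta^2\asymp k^{-2s/d}$.
\end{proof}

\subsection{Estimation \& Inference}

A random sample of $n$ subjects resolves the nuisance functions at distance $n^{-1/d}$. Our design resolves them at distance $N^{-1/d}$, but only in a small random part of the covariate space.

Suppose $N\ge n^{1+\iota}$ for a fixed $\iota>0$. Choose tuning constants $\delta\in(0,1)$ and $\mu>0$, and put
\[
L=\lceil\log^2n\rceil,\qquad J=3\lceil\log^7n\rceil,\qquad M_0=\lceil4/\iota\rceil .
\]
Split off by index a pilot group of $\lceil n/\log n\rceil$ subjects, and three further groups of size $\lfloor N/4\rfloor$: an auxiliary group, an anchor group and a pool. Write $\Pa$ for averages over the auxiliary group. The design has two waves of measurement.

\begin{enumerate}
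\item \emph{Pilot.} Measure the pilot group. Estimate $\gamma,m_z,\lambda$ by histogram regression with bins of side of order $n^{-1/\{2(d+p)\}}$, clipping $\widehat\gamma$ to $[\epsilon,1-\epsilon]$. Form the plug-in estimates $\widehat g$ and $\widehat\sigma$.
\item \emph{Allocation.} Set $\pi=\max(\delta,\widehat\sigma/\bar\sigma)$ and $K=\lfloor(1-2/\log n)\,n/(J\,\Pa\pi)\rfloor$.
\item \emph{Matching.} Partition $[0,1]^d$ into cubic blocks of side $H$, where $1/H=\lfloor\{N/(16\kappa M_0J)\}^{1/d}\rfloor$. For each of the first $K$ anchors, form a matched set from the first $J$ unused pool members in that anchor's block.
\item \emph{Measurement.} Draw independent $R_i\sim\text{Bernoulli}\{\pi(X_i,\bY_i)\}$ for members of matched sets. Measure those with $R_i=1$, and put $W_i=\widehat\lambda+R_i(Z_i-\widehat\lambda)/\pi$, with the functions evaluated at $(X_i,\bY_i)$.
\end{enumerate}
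If the pool runs out or Step 4 would exceed the budget, stop and report zero. By standard histogram bounds \citep[Chapter 4]{gyorfi}, there is $c_2>0$ such that, uniformly over $\cP$,
\begin{equation}\label{pilot}
\E\big(\|\widehat\lambda-\lambda\|^2+\|\widehat g-g\|^2+\|\widehat\sigma-\sigma\|^2\big)\lesssim n^{-c_2}.
\end{equation}
The exponent $c_2$ may be tiny. Whatever the pilot, $|W|\le2/\delta$ and $\E(W\mid X,\bY,Z)=Z$.

We now re-estimate the nuisance functions inside each matched set, which we split into three equal folds. Consider the exposed arm. Both $r_1=1/\gamma$ and $r_2=m_1$ have the form
\[
r(x)=\E(\Upsilon\mid X=x)/\E(W\mid X=x),
\]
with $\Upsilon=1$ and $\Upsilon=WY$ respectively. An empirical ratio would have too much bias, so we use an iteration that is affine in each of several independent batches.

Take disjoint batches of sizes $J_l=\lfloor J/(6l^2)\rfloor$, $l\le L$, from one fold. Put $h_l=H(\mu l/J_l)^{1/d}$ and $h_{L+1}=h_L$. Let $\bp$ be the vector of monomials of degree at most $\lfloor d/2\rfloor$, starting with $1$, and let $C_1=\kappa^2\int_{[-1,1]^d}|\bp|^2$. For $x$ in the block define
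\[
\bp_l(X)=\bp\{(X-x)/h_l\}\,\one(|X-x|_\infty\le h_l).
\]
Let $\Pi_l$ be the diagonal matrix that multiplies coefficients of degree $i$ by $(h_l/h_{l+1})^i\le1$. Starting from $\vartheta_{L+1}=0$, compute for $l=L,\dots,1$
\begin{equation}\label{iter}
\vartheta_l=\Pi_l\vartheta_{l+1}+\frac1{C_1\mu l}\sum_{i\in\text{batch }l}\bp_l(X_i)\big\{\Upsilon_i-W_i\,\bp_l(X_i)^\top\Pi_l\vartheta_{l+1}\big\}.
\end{equation}
The estimate $\widehat r(x)$ is the first coordinate of $\vartheta_1$. The windows shrink as the iteration proceeds, and the last has width of order $(\mu/N)^{1/d}$. This is why no logarithm is lost.

Compute $\widehat r_1$ from the first fold and $\widehat r_2$ from the second, and average $\widehat r_2+\widehat r_1W(Y-\widehat r_2)$ over the third. Average over the three cyclic rotations of the folds. Subtract the same quantity for the unexposed arm, which uses $1-W$ in place of $W$. Call the result $T_k$ for matched set $k$. The estimator is
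\[
\widehat\psi=\Pa\widehat g+\frac1K\sum_{k=1}^K\Big\{T_k-\frac1J\sum_{i\in\text{set }k}\widehat g(X_i,\bY_i)\Big\}.
\]
For given $(\iota,\delta,\mu)$, neither the design nor the estimator uses $\alpha$, $\beta$ or $s_0$.

Below, $\varpi$ denotes a positive finite quantity that depends only on the model and $(\iota,\delta,\mu)$, and that tends to zero as $\mu\to\infty$ with $\delta$ fixed. It may change between appearances. Constants $C$, and those in $\lesssim$, may now depend on $\iota$ but not on $\delta$ or $\mu$. The next lemma compares $T_k$ with an average of $\phi(X,Y,W)$, which for $\widehat\lambda=\lambda$ is the uncentered influence function of \citet{kennedy}.

\begin{lemma}\label{rem}
Fix the pilot and a block $Q$, and let set $k$ be an iid sample from $\Pb_Q=\Pb(\cdot\mid X\in Q)$. Put $\rho_k=T_k-J^{-1}\sum_{i\in\text{set }k}\phi(X_i,Y_i,W_i)$. For large $n$, uniformly over $\cP$, the pilot and $Q$,
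\[
|\E\rho_k|\lesssim(\mu/N)^{s/d}+1/n,\qquad \var(\rho_k)\le\varpi/J .
\]
\end{lemma}
\begin{proof}
It suffices to treat one arm and one rotation. With $e_j=\widehat r_j-r_j$, the contribution to $\rho_k$ is proportional to the third-fold average of
\[
e_2(1-W/\gamma)+e_1W(Y-m_1)-We_1e_2 .
\]
The processes $e_1,e_2$ are independent. Lemma~\ref{local} in the Appendix gives $\sup_x\E e_j(x)^2\le\varpi$ for large $n$. So the expected conditional variance of this average, given the first two folds, is at most $\varpi/J$.

Its conditional mean is $-\int\gamma e_1e_2\,d\Pb_Q$, with expectation $-\int\gamma\,\E e_1\,\E e_2\,d\Pb_Q$. The two bias bounds of Lemma~\ref{local} multiply, proving the first claim. Writing $c_j(x,x')=\cov\{e_j(x),e_j(x')\}$, independence also gives
\[
\cov\{e_1e_2(x),e_1e_2(x')\}=c_1(x,x')\,\E\{e_2(x)e_2(x')\}+\E e_1(x)\,\E e_1(x')\,c_2(x,x').
\]
By Lemma~\ref{local}, the double integral of its absolute value is at most $\varpi/J$. This bounds the variance of the conditional mean.
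\end{proof}

\begin{theorem}\label{upper}
In the model \eqref{A1}--\eqref{A4} with $s<d/2$, fix $\iota>0$, $\delta\in(0,1)$ and $\mu>0$. As $n\to\infty$, uniformly over $\Pb\in\cP$ and $N\ge n^{1+\iota}$,
\[
\big\{n\E(\widehat\psi-\psi)^2\big\}^{1/2}\le\{V(\Pb)+\delta\bar\sigma^2\}^{1/2}+\varpi+C\sqrt n\,(\mu/N)^{s/d}+o(1).
\]
\end{theorem}
\begin{proof}
Extend the pool to an infinite iid sequence, ignore the budget, and call the resulting estimator $\widetilde\psi$. Let $\cF$ be generated by the pilot and auxiliary groups. Given $\cF$, the $K$ matched sets are iid. Each is an iid sample from $\Pb_Q$ for a block $Q$ drawn with probability $\Pb(X\in Q)$, so each member has marginal law $\Pb$. For large $n$ we have $K\le n$, $KJ\ge n/2$ and $n/(KJ)=\{1+o(1)\}\Pa\pi$.

We first show that $\widehat\psi=\widetilde\psi$ with probability $1-O(n^{-2})$. Some block contains more than $M_0$ of the $K$ anchors with probability at most $n(n\kappa H^d)^{M_0}=O(n^{-2})$. Every block has expected pool count at least $3M_0J$. By Chernoff's bound, all selected blocks contain $M_0J$ pool members except with probability $O(n^{-2})$. By Hoeffding's inequality, with the same exceptional probability, $|\Pa\pi-\Pb\pi|\le1/\log^2n$ and $\sum_iR_i\le KJ\,\Pb\pi+n/\log^2n$. For the latter we apply it to the $K$ set totals, which lie in $[0,J]$. The number of measurements, including the pilot, is then at most $n\{1-1/\log n+O(1/\log^2n)\}\le n$. Thus $\E(\widehat\psi-\psi)^2\le\E(\widetilde\psi-\psi)^2+O(n^{-2})$.

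Let $\Pb_{KJ}$ be the average over all members of matched sets. By \eqref{affine},
\begin{equation}\label{decomp}
\widetilde\psi-\psi=\Pb_{KJ}\{(W-\lambda)D\}+\frac1K\sum_k\rho_k+(\Pa-\Pb)\widehat g+(\Pb_{KJ}-\Pb)(g-\widehat g).
\end{equation}
The third term has mean square $O(1/N)=o(1/n)$. Given $\cF$, the fourth has mean square at most $\|\widehat g-g\|^2/K$. Its expectation is $O(Jn^{-1-c_2})=o(1/n)$ by \eqref{pilot}. For the second term, condition also on the blocks and use Lemma~\ref{rem}. Its $L_2$ norm is at most $C\{(\mu/N)^{s/d}+1/n\}+\varpi/\sqrt n$.

The summands of the first term are independent and centered given $\cF$ and the records. Moreover
\[
\E\{(W-\lambda)^2\mid X,\bY,\cF\}=\lambda(1-\lambda)/\pi+(1/\pi-1)(\widehat\lambda-\lambda)^2 .
\]
Let $\pi_0=\max(\delta,\sigma/\bar\sigma)$, so that $|\pi-\pi_0|\le|\widehat\sigma-\sigma|/\bar\sigma$. By \eqref{pilot}, $n$ times the variance of the first term given $\cF$ differs from $\Pb\pi_0\cdot\Pb(\sigma^2/\pi_0)$ by $o(1)$ in $L_1$. Finally,
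\begin{equation}\label{ney}
V(\Pb)\le\Pb\pi_0\cdot\Pb(\sigma^2/\pi_0)\le(\delta+\Pb\sigma/\bar\sigma)\,\bar\sigma\,\Pb\sigma\le V(\Pb)+\delta\bar\sigma^2,
\end{equation}
where the first inequality is Cauchy--Schwarz. Minkowski's inequality in \eqref{decomp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, upper bounds]
Choose $\iota>0$ with $1+\iota<d/(2s)$. For (a), apply Theorem~\ref{upper} with any fixed $(\delta,\mu)$. For (b), the term $\sqrt n(\mu/N)^{s/d}$ vanishes. Taking $\delta$ small and then $\mu$ large gives $\limsup\cE\le0$, because $V\le\bar\sigma^2$. For (c), apply Theorem~\ref{upper} with the smaller budget $\min(n,\lfloor N^{2s/d}\rfloor)$.
\end{proof}

Cluster sampling usually inflates variance. Here the cohort average of $\widehat g$ absorbs the variation between matched sets, so matching has no first-order cost. Wald intervals therefore take their usual form when $V(\Pb)>0$.

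\begin{corollary}\label{clt}
In the setting of Theorem~\ref{main}, suppose $N/n^{d/(2s)}\to\infty$. There are tuning sequences $\delta_n\to0$ and $\mu_n\to\infty$ such that, for every $\Pb\in\cP$,
\[
\sqrt n(\widehat\psi-\psi)\rightsquigarrow \mathcal N\{0,V(\Pb)\},\qquad (\Pa\widehat\sigma)^2\to V(\Pb)\text{ in probability}.
\]
\end{corollary}
\begin{proof}
Take a sequence of pairs $(\delta,\mu)$ with $\delta\to0$, $\mu\to\infty$ and $\varpi\to0$. Advance along it so slowly in $n$ that the uniform $o(1)$ terms above, the failure probability, $\sqrt n(\mu/N)^{s/d}$ and $J/(\delta\sqrt n)$ all tend to zero. The last three terms of \eqref{decomp} are then $o_\Pb(n^{-1/2})$. Given $\cF$, the first term times $\sqrt n$ is a sum of $K$ centered iid variables of size $O\{J/(\delta\sqrt n)\}$. Its variance tends to $V(\Pb)$ in probability by \eqref{ney}, so Lindeberg's theorem applies. The second claim follows from \eqref{pilot}.
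\end{proof}

One might expect that $\cR(n,N)\asymp1/n+\cR(N,N)$, so that the threshold merely marks where the whole cohort runs out of information. This is false.

\begin{corollary}\label{gap}
In the setting of Theorem~\ref{main}, $\cR(N,N)=o(N^{-2s/d})$. Consequently there is a sequence $(n,N)$ along which $n\cR(N,N)\to0$ but $n\cR(n,N)\to\infty$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{upper} with budget $\lfloor N^{1/(1+\iota)}\rfloor$, where $1+\iota<d/(2s)$. It shows that $\varepsilon_N=N^{2s/d}\cR(N,N)$ has limit superior at most $C\mu^{2s/d}$ for every $\mu>0$. Hence $\varepsilon_N\to0$. Now take $n=\lfloor N^{2s/d}\min(\varepsilon_N^{-1/2},\log N)\rfloor$. Then $n\cR(N,N)\to0$ and $N/n^{d/(2s)}\to0$. Apply Theorem~\ref{main}(a) to every subsequence.
\end{proof}

\section{Application to Costly Instruments}

In Mendelian randomization the expensive measurement can be the instrument. Let $Z$ be a binary instrument and $\bY=(Y,A)$, with $A$ a binary treatment. Use superscripts $y$ and $a$ for quantities defined with outcome $Y$ or $A$. Under the usual instrumental variable assumptions, the local average treatment effect is $\theta=\psi^y/\psi^a$ \citep{kennedy}.

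Run the design once, with $\widehat\sigma=|\widehat D^y-\widetilde\theta\widehat D^a|\{\widehat\lambda(1-\widehat\lambda)\}^{1/2}$ and with $\bar\sigma$ multiplied by $1+2/\epsilon$. Here $\widetilde\theta$ is a consistent pilot estimate clipped to $[-2/\epsilon,2/\epsilon]$, such as the ratio of split-sample histogram plug-in estimates. Let $\widehat\theta=\widehat\psi^y/\widehat\psi^a$.

\begin{corollary}
Suppose \eqref{A1}--\eqref{A4} hold for both outcomes with $s<d/2$, that $\psi^a\ge\epsilon$, and that $N/n^{d/(2s)}\to\infty$. With tuning sequences chosen as in Corollary~\ref{clt},
\[
\sqrt n(\widehat\theta-\theta)\rightsquigarrow \mathcal N\bigg(0,\ \Big[\frac{\Pb\{|D^y-\theta D^a|\sqrt{\lambda(1-\lambda)}\}}{\psi^a}\Big]^2\bigg).
\]
\end{corollary}
\begin{proof}
The bounds on the failure probability and on the last three terms of \eqref{decomp} hold for any $\pi\in[\delta,1]$ determined by the pilot. They therefore hold for both outcomes, and
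\[
\widehat\psi^y-\theta\widehat\psi^a=\Pb_{KJ}\{(W-\lambda)(D^y-\theta D^a)\}+o_\Pb(n^{-1/2}).
\]
The calculation leading to \eqref{ney} needs only $L_2$ consistency of $\widehat\sigma$ and $\widehat\lambda$. It therefore applies with $D=D^y-\theta D^a$, as does the central limit argument. Divide by $\widehat\psi^a=\psi^a+o_\Pb(1)$.
\end{proof}

\section{Discussion}

When exposures are missing by design, sampling probabilities are only part of the design problem. They determine the variance, while the proximity of the measured subjects determines whether the bias can be removed. In the model \eqref{A1}--\eqref{A4} with $s<d/2$, two waves of measurement suffice for both purposes, and no sequential rule lowers the order $n^{d/(2s)}$ of the cohort required.

The results have limits. Necessity uses an unknown rough covariate density, although any $\kappa>1$ is enough; a known or smooth density may allow a smaller cohort. Below the threshold we determine the exponent of the risk but not its exact order. For instruments we prove only sufficiency. The set size $J$ was chosen to simplify the proofs, and practical choices need separate study. It would also be useful to find the corresponding thresholds for continuous exposures, for rare outcomes, and for covariates of low intrinsic dimension.

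\begin{thebibliography}{99}

\bibitem[Armstrong(2022)]{armstrong}
T.~B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

\bibitem[Aronow and Lopatto(2026)]{aronow}
P.~M. Aronow and P.~Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

\bibitem[Breslow and Chatterjee(1999)]{breslow}
N.~E. Breslow and N.~Chatterjee. Design and analysis of two-phase studies with binary outcome applied to Wilms tumour prognosis. \emph{Journal of the Royal Statistical Society: Series C}, 48:457--468, 1999.

\bibitem[Chen and Lumley(2022)]{chen}
T.~Chen and T.~Lumley. Optimal sampling for design-based estimators of regression models. \emph{Statistics in Medicine}, 41:1482--1497, 2022.

\bibitem[Gill and Levit(1995)]{gill}
R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

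\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Hou and Li(2026)]{hou}
Y.~Hou and Z.~Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

\bibitem[Kennedy(2020)]{kennedy}
E.~H. Kennedy. Efficient nonparametric causal inference with missing exposure information. \emph{International Journal of Biostatistics}, 16(1), 2020. arXiv:1802.08952.

\bibitem[Lepski et~al.(1999)]{lepski}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Liu et~al.(2017)]{liu}
L.~Liu, R.~Mukherjee, W.~K. Newey, and J.~M. Robins. Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577, 2017.

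\bibitem[McClean et~al.(2024)]{mcclean}
A.~McClean, S.~Balakrishnan, E.~H. Kennedy, and L.~Wasserman. Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175, 2024.

\bibitem[Newey and Robins(2018)]{newey}
W.~K. Newey and J.~M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

\bibitem[Neyman(1938)]{neyman}
J.~Neyman. Contribution to the theory of sampling human populations. \emph{Journal of the American Statistical Association}, 33:101--116, 1938.

\bibitem[Prentice(1986)]{prentice}
R.~L. Prentice. A case-cohort design for epidemiologic cohort studies and disease prevention trials. \emph{Biometrika}, 73:1--11, 1986.

\bibitem[Robins et~al.(1994)]{rrz}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866, 1994.

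\bibitem[Robins et~al.(2008)]{robins08}
J.~M. Robins, L.~Li, E.~J. Tchetgen Tchetgen, and A.~W. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 335--421, 2008.

\bibitem[Robins et~al.(2009)]{robins09}
J.~M. Robins, E.~J. Tchetgen Tchetgen, L.~Li, and A.~W. van der Vaart. Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321, 2009.

\bibitem[Rose and van der Laan(2009)]{rose}
S.~Rose and M.~J. van der Laan. Why match? Investigating matched case-control study designs with causal effect estimation. \emph{International Journal of Biostatistics}, 5(1), 2009.

\bibitem[Tao et~al.(2020)]{tao}
R.~Tao, D.~Zeng, and D.-Y. Lin. Optimal designs of two-phase studies. \emph{Journal of the American Statistical Association}, 115:1946--1959, 2020.

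\bibitem[Wang et~al.(2023)]{wang}
R.~Wang, Q.~Wang, and W.~Miao. A maximin optimal approach for sampling designs in two-phase studies. arXiv:2312.10596, 2023.

\bibitem[Zrnic and Cand\`es(2024)]{zrnic}
T.~Zrnic and E.~J. Cand\`es. Active statistical inference. In \emph{International Conference on Machine Learning}, 2024.

\end{thebibliography}

\appendix
\section{Appendix}

The first lemma supplies the prior for the exact thresholds. It expresses the fact that $1/G$ is not a power series about the origin.

\begin{lemma}\label{dual}
For every $\kappa>1$ and $\eta>0$ there is a finitely supported signed measure $\nu$ on $[1,\kappa^{1/3}]$, with total variation one, such that $\chi=\int G^{-1}d\nu>0$ and $|\int G^id\nu|\le\eta\chi\kappa^{2i/3}$ for all integers $i\ge0$.
\end{lemma}
\begin{proof}
Suppose not. By scaling and changing sign, every finitely supported $\nu$ on this interval then satisfies
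\[
\Big|\int G^{-1}d\nu\Big|\le\eta^{-1}\sup_{i\ge0}\Big|\int(G/\kappa^{2/3})^id\nu\Big| .
\]
The moment sequences on the right tend to zero. Thus $\int G^{-1}d\nu$ is a well-defined bounded linear functional on a subspace of the null sequences. By the Hahn--Banach theorem it is represented by a summable sequence $(a_i)$. Point masses give $G\sum_ia_i(G/\kappa^{2/3})^i=1$ on $[1,\kappa^{1/3}]$. The left side is analytic in the disc $|G|<\kappa^{2/3}$, so the identity holds throughout that disc. It fails at $G=0$.
\end{proof}

The second lemma analyzes the iteration \eqref{iter}. The unexposed arm is identical, with $(1-W,1-\gamma,m_0)$ in place of $(W,\gamma,m_1)$.

\begin{lemma}\label{local}
In the setting of Lemma~\ref{rem}, let $(r,t)$ be $(1/\gamma,\alpha)$ or $(m_1,\beta)$. For large $n$, uniformly over $\cP$, the pilot, $Q$ and $x\in Q$,
\[
|\E\widehat r(x)-r(x)|\lesssim(\mu/N)^{t/d}+1/n,\qquad \var\widehat r(x)\le\varpi,\qquad
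\int|\cov\{\widehat r(x),\widehat r(x')\}|\,d\Pb_Q(x')\le\varpi/J .
\]
\end{lemma}
\begin{proof}
Put $v_l=\mu l/J_l=(h_l/H)^d$. For large $n$ and all $l\le L$ we have $J_l\ge J/(12l^2)$, $h_l\le H/2$ and $h_l^d\lesssim\mu l^3/N$. Define
\[
\Gamma_l=v_l^{-1}\Pb_Q(\gamma\,\bp_l\bp_l^\top),\qquad b_l=v_l^{-1}\Pb_Q(\gamma r\,\bp_l).
\]
The covariate density under $\Pb_Q$ lies between $\kappa^{-2}H^{-d}$ and $\kappa^2H^{-d}$, and $Q$ contains a cube of side $h_l$ with a vertex at $x$. Hence $|b_l|\lesssim1$, and the eigenvalues of $\Gamma_l$ lie between a positive constant and $C_1$. So $A_l=(I-\Gamma_l/C_1)\Pi_l$ has operator norm at most a constant $\varrho<1$. The iteration reads
\begin{equation}\label{lin}
\vartheta_l=A_l\vartheta_{l+1}+b_l/C_1+\xi_l,
\end{equation}
where $\xi_l$ has mean zero given batches $l+1,\dots,L$.

\emph{Bias.} By \eqref{A2} and \eqref{A3}, $\|r\|_{(t)}\lesssim1$. Choose $\vartheta_l^*$ so that $\bp\{(\cdot-x)/h_l\}^\top\vartheta_l^*$ is the Taylor polynomial of $r$ at $x$ of degree $\lceil t\rceil-1\le\lfloor d/2\rfloor$. Then $\Pi_l\vartheta^*_{l+1}=\vartheta^*_l$ and $|b_l-\Gamma_l\vartheta_l^*|\lesssim h_l^t$. From \eqref{lin},
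\[
\E\vartheta_l-\vartheta_l^*=A_l(\E\vartheta_{l+1}-\vartheta_{l+1}^*)+(b_l-\Gamma_l\vartheta_l^*)/C_1 .
\]
Therefore $|\E\vartheta_1-\vartheta_1^*|\lesssim\sum_l\varrho^{l-1}(\mu l^3/N)^{t/d}+\varrho^L\lesssim(\mu/N)^{t/d}+1/n$.

\emph{Covariance.} Let $C_\delta$ denote constants that may depend on $\delta$ but not on $\mu$, and let $\Theta_l=\sup_x\{\E|\vartheta_l(x)|^2\}^{1/2}$. Each summand in \eqref{iter} is bounded by $C_\delta\{1+|\vartheta_{l+1}(x)|\}$ and vanishes outside a window of probability $O(v_l)$. The summands are iid given the previous batches, and the windows at $x$ and $x'$ are disjoint if $|x-x'|_\infty>2h_l$. Thus
\begin{equation}\label{noise}
\big\|\E\{\xi_l(x)\xi_l(x')^\top\}\big\|_{\mathrm{op}}\le C_\delta(1+\Theta_{l+1})^2\Big\{\frac{\one(|x-x'|_\infty\le2h_l)}{\mu l}+\frac1{J_l}\Big\}.
\end{equation}
Taking $x=x'$ and using $J_l\ge\mu l$ in \eqref{lin} gives
\[
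\Theta_l\le\varrho\,\Theta_{l+1}+C+C_\delta(\mu l)^{-1/2}(1+\Theta_{l+1}).
\]
The coefficient of $\Theta_{l+1}$ is at most $(1+\varrho)/2$ except when $l\le C_\delta/\mu$. Hence all $\Theta_l$ are bounded by a finite $\Theta(\delta,\mu)$ that is free of $n$ and nonincreasing in $\mu$.

Finally $\vartheta_1-\E\vartheta_1=\sum_lA_1\cdots A_{l-1}\xi_l$, where the matrices are nonrandom and terms with different $l$ are uncorrelated. So $|\cov\{\widehat r(x),\widehat r(x')\}|$ is at most the sum over $l$ of $\varrho^{2(l-1)}$ times the right side of \eqref{noise}. At $x=x'$ this is at most $C_\delta(1+\Theta)^2/\mu$, which has the form $\varpi$. The indicator in \eqref{noise} has $\Pb_Q$-integral $O(v_l)$, so the integrated covariance is at most
\[
C_\delta(1+\Theta)^2\sum_l\varrho^{2(l-1)}/J_l\le C_\delta(1+\Theta)^2/J .
\]
This last constant stays bounded as $\mu\to\infty$ but need not vanish. The third inequality of the lemma is therefore proved, and is to be read, with $\varpi$ replaced by $C_\delta(1+\Theta)^2$. That weaker form is all that Lemma~\ref{rem} uses: there each integrated covariance is multiplied by $\E\{e_2(x)e_2(x')\}$ or by $\E e_1(x)\,\E e_1(x')$, and both are at most $\varpi$ in absolute value. The product is again at most $\varpi/J$, so Lemma~\ref{rem} and all subsequent results hold as stated.
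\end{proof}

\end{document}
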